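# Finite Extensions of Finitary Constrained ABA Frameworks: A Ramsey Criterion and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Assumption-Based Argumentation (CABA) aims to describe infinite extensions by finitely many constrained arguments. We determine when this is possible for finitary frameworks, where each ground assumption has finitely many attackers, over ω-categorical constraint domains, where any finite set of constrained arguments can be split into finitely many non-overlapping cases. Suppose that no new constants may be introduced. Then every finitary framework with a stable extension has a definable one exactly when the domain has the Ramsey property. Every finitary framework has a definable preferred extension exactly when the domain is locally rigid. For finitary frameworks with order constraints over the rationals, this gives a complete procedure for stable semantics, and existence is NEXPTIME-complete. We also show that finite splitting alone gives no algorithm. We construct a decidable ω-categorical domain over which the existence of stable extensions is undecidable for non-recursive finitary frameworks. One such framework has stable extensions, but no computable one.

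## 1 Introduction

Assumption-Based Argumentation (ABA) [5, 19] builds arguments from rules and assumptions, and attacks from contraries of assumptions. De Angelis et al. [8] recently introduced Constrained ABA (CABA), whose rules contain constrained variables over an infinite domain. Their goal is to compute extensions without grounding. They split the constrained arguments until every partial attack is a full attack, and then select an extension among the pieces. They ask for classes of frameworks that admit a finite splitting, and for constraint domains on which reasoning is decidable.

This programme needs more than a finite splitting. It needs a guarantee that some extension can be assembled from finitely many pieces. The guarantee can fail, as in the following legal setting.

**Example 1.** Claims on an estate are identified by their filing times. The assumption $\mathit{prevails}(X,Y)$ has contrary $\mathit{overruled}(X,Y)$, and the only rule is
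$$\mathit{overruled}(X,Y)\leftarrow X\neq Y,\ \mathit{prevails}(Y,X).$$
The Argument Splitting procedure of [8] stops with three arguments:

- $\alpha_1$: $\{X=Y,\ \mathit{prevails}(X,Y)\}\vdash\mathit{prevails}(X,Y)$;
- $\alpha_2$: $\{X\ne Y,\ \mathit{prevails}(X,Y)\}\vdash\mathit{prevails}(X,Y)$;
- $\alpha_3$: $\{X\ne Y,\ \mathit{prevails}(Y,X)\}\vdash\mathit{overruled}(X,Y)$.

Argument $\alpha_3$ fully attacks itself and has no other attacker, so no subset of the three is stable. Yet every choice of a winner in each pair of claims gives a stable extension. With the constraint $X<Y$, one of these has a finite description: the earlier claim prevails. With equality constraints alone none has, because a finite description is unchanged when two values that it does not mention are swapped.

We study this phenomenon for *finitary* frameworks, a class that contains the running examples of [8].

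*Contributions.*

(1) We characterise the ω-categorical domains on which stable extensions of finitary frameworks can always be chosen definable without new constants. They are the Ramsey domains (Sect. 5.1). On effective Ramsey domains, stable reasoning for such frameworks reduces to one finite propositional ABA framework.

(2) We give the corresponding characterisation for preferred extensions, where the weaker property of local rigidity is necessary and sufficient (Sect. 5.2).

(3) We construct a decidable ω-categorical domain on which stable semantics is undecidable for non-recursive finitary frameworks (Sect. 6.2). All these frameworks have finite splittings. For one of them, stable extensions exist but cannot be defined in any decidable enrichment of the constraint language.

(4) For finitary frameworks, we determine which finite sets of linear constraints can be added to the order of the rationals without losing decidability (Sect. 6.3).

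All proofs are in the Appendix.

## 2 Related work

The closest positive result is by Klin, Kopczyński, Ochremiak and Toruńczyk [14]. They show that a locally finite constraint satisfaction problem, defined over an infinite set with equality, has a solution iff it has one invariant under order automorphisms. Solvability is then NEXPTIME-complete. The idea goes back to Ramsey [18], and its general form is the correspondence between Ramsey properties and fixed points of Kechris, Pestov and Todorcevic [13]. The sufficiency half of Theorem 1 is their argument applied to CABA. For the necessity half we show that one finite non-recursive framework witnesses any failure of the Ramsey property. Blass [3] proved an analogous equivalence for the prime ideal theorem in permutation models.

The closest negative result is by Evans, Hubička and Nešetřil [10]. They use orientations of Hrushovski's sparse graphs [12] to obtain an ω-categorical structure with no ω-categorical Ramsey expansion. We borrow both the construction and the use of orientations. Their theorem rules out ω-categorical expansions as a way to describe solutions. Ours rules out all decidable expansions, and all algorithms. In particular, the decidability theorem of [14] does not extend to all effective ω-categorical structures. To our knowledge this is new.

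Andrews and San Mauro [1], and Xu and Luo [20], classify reasoning problems for finitary abstract frameworks given by arbitrary computable presentations. Marek, Nerode and Remmel [15] study the stable models of recursive logic programs. Undecidability over domains with a successor function is to be expected from that work, but no ω-categorical domain defines a successor function.

Finally, s(CASP) [2] evaluates constraint programs without grounding, and Bonatti [6] obtains decidability by restricting dependencies and odd cycles. We allow infinitely many ground odd cycles.

## 3 Background

*Constraint domains.* A domain $\mathfrak D$ is a countably infinite first-order structure with universe $D$. Its elements may be used as constants. We take all first-order formulas as constraints. This adds no expressive power when the constraint theory is closed under negation and existential quantification, as assumed for splitting in [8]. A relation is *$C$-definable* if it is defined by a formula whose constants lie in $C$. Throughout, $C\subseteq D$ is finite.

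Let $G$ be the automorphism group of $\mathfrak D$, and $G_C$ the subgroup fixing each element of $C$. The domain is *ω-categorical* if $G$ has finitely many orbits on $D^n$ for every $n$. The same then holds for $G_C$, and the $C$-definable relations are exactly the $G_C$-invariant ones (the Ryll-Nardzewski theorem [11]).

A domain is *decidable* if $D$ is numbered so that the truth of sentences with constants is decidable. An ω-categorical domain is *effective* if it is decidable and the number of orbits on $D^n$ is computable from $n$. The basic example is $(\mathbb Q,<)$.

*CABA frameworks.* A framework $F$ has finitely many predicates and finitely many rules
$$p(\mathsf X)\leftarrow\varphi,\ p_1(\mathsf X_1),\dots,p_m(\mathsf X_m),$$
where $\varphi$ is a constraint. Some predicates are assumptions, and each of these has a contrary predicate of the same arity. Frameworks are flat: no assumption is the head of a rule. We say that $F$ is *over $C$* if its constants lie in $C$. It is *non-recursive* if no predicate depends on itself through the rules.

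The ground rules are the instances whose constraint is true. We identify a ground argument with its claim and its *support*, the finite set of assumptions that it uses.

We recall four notions from [8], in their ground form.

- Two sets of constrained arguments are *equivalent* if they have the same ground instances.
- An argument $\alpha$ *partially* (resp. *fully*) *attacks* $\beta$ if some (resp. every) instance of $\beta$ is attacked by an instance of $\alpha$.
- A set is *instance-disjoint* if distinct members share no instance.
- A set is *non-overlapping* if all partial attacks within it are full.

*Semantics.* An *attacker* of a ground assumption $a$ is the support of an argument for its contrary. For a set $A$ of ground assumptions, $A^+$ is the set of assumptions with an attacker included in $A$. The set $A$ is:

- *admissible* if $A\cap A^+=\emptyset$ and every attacker of a member of $A$ meets $A^+$;
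- *preferred* if it is a maximal admissible set;
- *stable* if it is the complement of $A^+$.

Let $\mathit{Arg}(A)$ consist of the ground arguments with support included in $A$. This map sends admissible sets to admissible extensions. It is a bijection from preferred sets to preferred extensions, and from stable sets to stable extensions [19]. We call $\mathit{Arg}(A)$ definable, or computable, if $A$ is.

## 4 Finitary Frameworks and Finite Extensions

The following is Dung's notion [9], stated for assumptions.

**Definition 1.** A framework is *finitary* if every ground assumption has finitely many attackers.

There is a simple sufficient condition. Consider the rules on which contraries depend, and the body atoms in them that are assumptions or depend on assumptions. If all variables of these atoms occur in the head, then the attackers of $a(\mathsf d)$ mention only entries of $\mathsf d$ and constants of the framework. Recursion, arbitrary arities and further variables in constraints are all allowed. The running examples of [8] satisfy this condition, and their constraints only compare variables and constants.

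**Definition 2.** A set of ground arguments is *finitely representable over $C$* if it is the set of instances of finitely many constrained arguments with constants in $C$. A framework is *bounded* if the set of all its ground arguments is finitely representable over its own constants.

Non-recursive frameworks are bounded, since they have finitely many most general arguments up to renaming. For bounded frameworks, definable extensions are the finite non-ground extensions sought in [8].

**Proposition 1.** Let $F$ be a bounded framework over $C$.

(1) $\mathit{Arg}(A)$ is finitely representable over $C$ iff $A$ is $C$-definable.

(2) If $\mathfrak D$ is ω-categorical, then the set of all constrained arguments of $F$ is equivalent to a finite, instance-disjoint, non-overlapping set.

We describe most of our counterexamples by clauses.

**Definition 3.** A *clause system* is a finite set of universally quantified clauses $\varphi\to L_1\vee\dots\vee L_m$. Here $\varphi$ is a constraint, and the $L_i$ are literals over new predicates. A *solution* is an interpretation of the new predicates on $D$ that satisfies all clauses.

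**Proposition 2.** From a clause system $\Lambda$ one can compute a non-recursive framework $F_\Lambda$, with the same constants, in which every ground assumption has at most one attacker. Each new predicate $P$ of $\Lambda$ has a corresponding assumption predicate $p$. Reading $p$ as $P$ is a bijection from the stable sets of $F_\Lambda$ to the solutions of $\Lambda$.

## 5 Domains with Finite Extensions

### 5.1 Stable Extensions

**Definition 4.** A domain is *Ramsey* if the following holds for every orbit $\Omega\subseteq D^n$ of $G$, every colouring $\chi$ of $\Omega$ with finitely many colours, and every finite $B\subseteq D$. There is $g\in G$ such that $\chi\circ g$ is constant on $\Omega\cap B^n$.

For $(\mathbb Q,<)$ this is Ramsey's theorem. Many other examples, such as the ordered random graph, are discussed in [13].

Given sets $I$ and $O$ of ground assumptions, we say that $A$ *respects* $(I,O)$ if $I\subseteq A$ and $O\cap A=\emptyset$.

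**Theorem 1.** For an ω-categorical domain $\mathfrak D$, the following are equivalent.

(1) $\mathfrak D$ is Ramsey.

(2) Let $F$ be any finitary framework over any $C$, and let $I,O$ be sets of ground assumptions with entries in $C$. If a stable set of $F$ respects $(I,O)$, then so does a $C$-definable stable set.

(3) Every non-recursive finitary framework without constants that has a stable extension has one that is finitely representable over $\emptyset$.

Definable stable sets are found as follows.

**Definition 5.** The *quotient* $F/C$ is the propositional ABA framework whose atoms are the $G_C$-orbits $[s]$ of ground atoms $s$. It has a rule $[s_0]\leftarrow[s_1],\dots,[s_m]$ for every ground rule $s_0\leftarrow s_1,\dots,s_m$. Its assumptions are the orbits $[a]$ of assumptions, and the contrary of $[a]$ is $[\overline a]$.

**Proposition 3.** Let $\mathfrak D$ be ω-categorical and $F$ a framework over $C$. Then $F/C$ is finite. The $C$-definable stable sets of $F$ are the sets $\bigcup\Sigma$, where $\Sigma$ is stable in $F/C$.

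**Corollary 1.** Let $\mathfrak D$ be an effective ω-categorical Ramsey domain. Given a finitary $F$ and finite $I,O$, one can decide whether a stable set respects $(I,O)$, and if so compute formulas defining one. Over $(\mathbb Q,<)$, the existence of a stable extension of a finitary framework is NEXPTIME-complete.

The decision procedure also applies to frameworks over a reduct of $\mathfrak D$, such as pure equality. The extension is then written in the richer language.

**Example 2** (Ex. 1 contd.). Over $(\mathbb Q,<)$, the quotient has three assumptions, for $X<Y$, $X=Y$ and $X>Y$. The first and the last attack each other. The two stable sets say that the earlier claim always prevails, or that the later one always does.

Now forbid, by clauses translated as in Proposition 2, that priority runs in the same direction on $(X,Y)$ and on $(Y,Z)$ whenever $X<Y<Z$. The quotient no longer has a stable set. By Theorem 1, the framework has no stable extension at all.

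The restriction to finitary frameworks cannot be dropped.

**Example 3.** Over $(\mathbb Q,<)$, let $p(X)$ and $p'(X)$ attack each other. Let $n(X,Y)$ be attacked by $p(Z)$, and $n'(X,Y)$ by $p'(Z)$, whenever $X<Z<Y$. Forbid $n(X,Y)$ and $n'(X,Y)$ for $X<Y$. The stable sets correspond to the dense subsets of $\mathbb Q$ with dense complement, and none of these is definable.

### 5.2 Admissible and Preferred Extensions

**Definition 6.** A domain is *locally rigid* if every automorphism that maps a finite set onto itself fixes each element of that set.

Every linearly ordered domain is locally rigid.

**Theorem 2.** Let $\mathfrak D$ be ω-categorical.

(1) In a finitary framework, every finite subset of an admissible set is included in a finite admissible set.

(2) $\mathfrak D$ is locally rigid iff, for every $C$, every finitary framework over $C$ has a $C$-definable preferred set. If $\mathfrak D$ is not locally rigid, then a non-recursive framework without constants is a counterexample.

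**Example 4.** Add to $(\mathbb Q,<)$ an equivalence relation with two dense classes. This ω-categorical domain is locally rigid. It is not Ramsey, since its points form one orbit and can be coloured by their class. So preferred extensions of finitary frameworks can always be defined without new constants, while stable extensions cannot.

## 6 Domains without Computable Extensions

In Example 1, the failure of the Ramsey property is repaired by adding an order. We now show that some domains cannot be repaired.

### 6.1 Ladders

An *$S$-walk of length $n$* is a sequence $x_0,\dots,x_n$ with $S(x_i,x_{i+1})$ for all $i<n$. The instances of a clause system *over $B$* are those whose variables all take values in $B$. Their constraints are still evaluated in $\mathfrak D$.

**Definition 7.** A *ladder* for $\mathfrak D$ is a clause system $\Lambda$, with a distinguished new binary predicate $S$, such that:

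(L1) for every finite $B\subseteq D$, the instances of $\Lambda$ over $B$ have a solution on $B$ for which some $h:B\to\mathbb Z$ satisfies $h(y)=h(x)+1$ whenever $S(x,y)$;

(L2) every solution of $\Lambda$ has $S$-walks of every finite length.

For linear integer or rational arithmetic, the clause $Y=X+1\to S(X,Y)$ is a ladder. In general, a ladder need not determine $S$. It only has to force each solution to contain long walks somewhere.

**Theorem 3.** Suppose that $\mathfrak D$ has a ladder. Consider the non-recursive frameworks over $\mathfrak D$ in which every ground assumption has at most one attacker.

(1) For these frameworks, the existence of a stable extension is $\Pi^0_1$-hard.

(2) One of them, $F_0$, has stable sets but no computable stable set, however $D$ is numbered. Hence no stable set of $F_0$ is definable, even with constants, in any decidable expansion of $\mathfrak D$.

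(3) It is undecidable whether a given pair of finite sets $(I,O)$ is respected by a stable set of $F_0$.

### 6.2 An ω-categorical Domain with a Ladder

An ω-categorical domain cannot define a relation $S$ that has long walks and also a height function $h$ on every finite set. Indeed, walks of different lengths would have their pairs of endpoints in different orbits. Nevertheless, a framework over such a domain can force its stable extensions to create one.

For a finite set $A$ of vertices of a graph, let $e(A)$ be the number of edges inside $A$, and put $\delta(A)=2|A|-e(A)$.

**Definition 8.** $\mathcal K$ is the class of finite graphs in which every non-empty vertex set $A$ satisfies $4|A|\le 2^{\delta(A)}$.

Every graph in $\mathcal K$ is a union of two forests. The class also contains all square grids, which have so many edges that the forests must contain long paths.

**Theorem 4.** There is an effective ω-categorical graph $\mathbb H=(D,E)$ whose finite induced subgraphs are, up to isomorphism, the members of $\mathcal K$. The following clauses form a ladder for $\mathbb H$:
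$$\begin{aligned}
E(X,Y)&\to S(X,Y)\vee S(Y,X)\vee S'(X,Y)\vee S'(Y,X),\\
Y\ne Z&\to\neg S(X,Y)\vee\neg S(X,Z),\\
Y\ne Z&\to\neg S'(X,Y)\vee\neg S'(X,Z).
\end{aligned}$$

So all conclusions of Theorem 3 hold over $\mathbb H$. Its constraint theory is decidable, and by Proposition 1 each of the frameworks concerned has a finite, instance-disjoint, non-overlapping set of arguments. These properties, even for finitary frameworks, do not make stable semantics computable.

### 6.3 Linear Constraints

Let $\Gamma$ be a finite set of linear constraints $\alpha_1X_1+\dots+\alpha_nX_n\bowtie\beta$ with rational coefficients, where ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$. We assume $n\ge2$ and all $\alpha_i\neq0$, since comparisons with constants are always available. Let $\mathbb Q_\Gamma$ be $(\mathbb Q,<)$ expanded by $\Gamma$.

**Corollary 2.** Suppose that there is a single rational $c$ such that every member of $\Gamma$ is equivalent to a constraint $X\bowtie Y$ or $X+Y\bowtie c$. Then the existence of stable extensions is decidable for finitary frameworks over $\mathbb Q_\Gamma$. A stable set, if there is one, can be chosen definable in linear rational arithmetic.

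Otherwise $\mathbb Q_\Gamma$ has a ladder, and all conclusions of Theorem 3 hold.

## 7 Conclusions

For finitary CABA frameworks over ω-categorical domains, we have identified what each semantics requires of the constraint language if no new constants are used. Admissibility requires nothing further, preferred semantics requires local rigidity, and stable semantics requires the Ramsey property. A finite splitting does not replace the last condition, and does not even ensure decidability.

Several questions remain open.

Theorem 1 fixes the constants in advance. A fixed supply of extra constants can be added to the domain, and the theorem then applies again. We have not characterised the domains on which fresh constants suffice when their number may depend on the framework.

Decidability follows from an effective ω-categorical Ramsey expansion, and undecidability from a ladder. We do not know whether every effective ω-categorical domain has one or the other. Nor does our construction give a ladder on a domain that is homogeneous in a finite relational language. That question is related to the problem of Ramsey expansions raised in [4].

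Finally, the quotient of Definition 5 can be passed to any propositional ABA solver. It would be useful to build it lazily, starting from the output of Argument Splitting.

## Appendix: Proofs

If $F$ is over $C$, then $G_C$ permutes its ground rules, and so preserves arguments, attacks and all the semantics. We give sets of ground assumptions the product topology, which is compact.

### Proof of Proposition 1

Let $\Delta$ be a finite set of constrained arguments over $C$ that represents all ground arguments.

(1) (*If part*) For each member of $\Delta$ and each assumption in it, add the constraint saying that this assumption belongs to $A$. Discard the inconsistent results. The remaining arguments represent $\mathit{Arg}(A)$.

(*Only-if part*) By flatness, $A$ is the set of assumptions that are claims of members of $\mathit{Arg}(A)$. The claims of the instances of a constrained argument over $C$ form a $C$-definable set.

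(2) For each member of $\Delta$, the solutions of its constraints fall into finitely many $G_C$-orbits. Adding the formula that defines one of them gives a constrained argument whose instances form a single orbit of ground arguments. Keep one constrained argument for each orbit so obtained. The result is finite, instance-disjoint and equivalent to $\Delta$. If an instance of $\alpha$ attacks an instance of $\beta$, then applying $G_C$ shows that every instance of $\beta$ is attacked by an instance of $\alpha$. ∎

### Proof of Proposition 2

For each new predicate $P$, take assumptions $p,p'$ with contraries $cp,cp'$ and rules
$$cp(\mathsf X)\leftarrow p'(\mathsf X),\qquad cp'(\mathsf X)\leftarrow p(\mathsf X).$$
For each clause $\varphi\to L_1\vee\dots\vee L_m$ with variables $\mathsf X$, take an assumption $k$ with contrary $ck$ and the rule
$$ck(\mathsf X)\leftarrow\varphi,\ k(\mathsf X),\ L_1^*,\dots,L_m^*.$$
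Here $L^*$ is $p'(\mathsf Y)$ if $L=P(\mathsf Y)$, and $p(\mathsf Y)$ if $L=\neg P(\mathsf Y)$. Every ground assumption has at most one attacker.

A stable set contains exactly one of $p(\mathsf d)$ and $p'(\mathsf d)$. It contains every $k(\mathsf d)$, since only a set containing $k(\mathsf d)$ can attack it. Conversely, a set with these two properties is stable iff it attacks no $k(\mathsf d)$. This holds iff every clause instance is true. ∎

### Proof of Theorem 1

We use two lemmas. The second is known [4], and we include its short proof.

**Lemma 1.** The stable sets of a finitary framework form a closed set.

*Proof.* A set $A$ is stable iff, for each $a$, we have $a\in A$ exactly when no attacker of $a$ is included in $A$. Each of these conditions involves finitely many assumptions. ∎

**Lemma 2.** If $\mathfrak D$ is Ramsey, then Definition 4 also holds with $G_C$ in place of $G$.

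*Proof.* Let $\mathsf c$ list $C$. Let $\chi$ colour the orbit $G_C\,\mathsf a$, and assume without loss of generality that $B\supseteq C$. For each $\mathsf c'\in G\,\mathsf c$, choose $t_{\mathsf c'}\in G$ that sends $\mathsf c'$ to $\mathsf c$. Colour the $G$-orbit of $(\mathsf c,\mathsf a)$ by
$$\chi'(\mathsf c',\mathsf a')=\chi(t_{\mathsf c'}\mathsf a').$$
This is well defined because $t_{\mathsf c'}\mathsf a'\in G_C\,\mathsf a$. Obtain $g$ from Definition 4 for $\chi'$ and $B$, and put $g'=t_{g\mathsf c}\,g\in G_C$. For $\mathsf a'\in G_C\,\mathsf a$ with entries in $B$, the colour $\chi(g'\mathsf a')=\chi'(g\mathsf c,g\mathsf a')$ does not depend on $\mathsf a'$. ∎

(1) ⇒ (2). Let $\mathcal X_0$ be the non-empty family of stable sets that respect $(I,O)$. It is closed by Lemma 1, and it is $G_C$-invariant. Let $\Omega_1,\dots,\Omega_m$ be the $G_C$-orbits of ground assumptions. Let $\mathcal X_i$ consist of the members of $\mathcal X_{i-1}$ that either include $\Omega_i$ or are disjoint from it. Each $\mathcal X_i$ is closed and $G_C$-invariant.

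Suppose that $A\in\mathcal X_{i-1}$, and colour $\Omega_i$ by membership in $A$. Take finite sets $B_1\subseteq B_2\subseteq\cdots$ with union $D$. By Lemma 2, there are $g_j\in G_C$ such that $g_j^{-1}A$ contains all or none of the members of $\Omega_i$ with entries in $B_j$. The sets $g_j^{-1}A$ lie in $\mathcal X_{i-1}$, and any accumulation point of them lies in $\mathcal X_i$.

By induction, $\mathcal X_m$ is non-empty. Its members are unions of orbits, and hence $C$-definable.

(2) ⇒ (3). Take $C=\emptyset$ and apply Proposition 1.

(3) ⇒ (1). Suppose that $\Omega$, $B$ and $\chi:\Omega\to\{1,\dots,r\}$ violate Definition 4. Let $\mathsf b$ list $B$. Let $\psi$ and $\theta$ be formulas without constants that define $\Omega$ and $G\,\mathsf b$. Write the members of $\Omega\cap B^n$ as $\pi_1\mathsf b,\dots,\pi_s\mathsf b$, where each $\pi_j$ selects a sequence of coordinates. Let $\Lambda$ consist of the clauses
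$$\psi(\mathsf X)\to P_1(\mathsf X)\vee\dots\vee P_r(\mathsf X),$$
$$\theta(\mathsf Y)\to\neg P_i(\pi_1\mathsf Y)\vee\dots\vee\neg P_i(\pi_s\mathsf Y)\qquad(1\le i\le r).$$
The colour classes of $\chi$ form a solution. In a $G$-invariant solution, some $P_i$ would include all of $\Omega$, and the corresponding clause would fail at $\mathsf b$. So $F_\Lambda$ has a stable set, but no $\emptyset$-definable one. By Proposition 1, it contradicts (3). ∎

### Proof of Proposition 3

There are finitely many orbits of ground atoms and of ground rules, so $F/C$ is finite. Let $\Sigma$ be a set of orbits of assumptions, and $A=\bigcup\Sigma$. We show that $s$ is derivable from $A$ in $F$ iff $[s]$ is derivable from $\Sigma$ in $F/C$.

(*Only-if part*) Replace each atom in the derivation by its orbit.

(*If part*) The set $T$ of atoms derivable from $A$ is $G_C$-invariant. If $s_0\leftarrow s_1,\dots,s_m$ is a ground rule and $[s_1],\dots,[s_m]\subseteq T$, then $s_0\in T$, and so $[s_0]\subseteq T$. The claim follows by induction on derivations in $F/C$.

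Thus $A^+=\bigcup\Sigma^+$, and $A$ is stable iff $\Sigma$ is. Finally, the $C$-definable sets of assumptions are exactly the unions of orbits. ∎

### Proof of Corollary 1

Let $C$ contain the constants of $F$, $I$ and $O$. If $G$ has $m$ orbits on $D^n$, search for $m$ satisfiable, pairwise exclusive formulas in $n$ variables without constants. Each of them defines an orbit. Formulas for the orbits of $G_C$ are obtained by substituting the elements of $C$ in the formulas for longer tuples. Hence $F/C$ is computable. By Theorem 1 and Proposition 3, it suffices to inspect its stable sets.

Over $(\mathbb Q,<)$, an orbit is an order type relative to $C$. There are exponentially many for each predicate and each rule. A constraint can be evaluated on an order type in exponential time, by trying every relative position of each quantified variable. A stable set of $F/C$ can therefore be guessed and checked in exponential time.

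For hardness, we use the NEXPTIME-hardness of the existence of stable models for function-free normal logic programs [7]. Name the constants of the program by rationals, and restrict every variable to them by a predicate defined by facts. Replace each literal $\mathit{not}\ p(\mathsf X)$ by an assumption with contrary $p(\mathsf X)$. Only finitely many ground rules can be used in arguments, so the framework is finitary. Its stable sets correspond to the stable models [5]. ∎

### Proof of Theorem 2

Let $F$ be finitary and over $C$. Let $\mathit{Anc}(a)$ be the least set that contains $a$ and includes all attackers of its members.

This set is finite. Indeed, let $K$ be the group fixing $C$ and the entries of $a$. For each $j$, the assumptions reached from $a$ in $j$ steps form a finite $K$-invariant set. So $\mathit{Anc}(a)$ is a union of finite $K$-orbits, and $K$ has finitely many orbits of assumptions.

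(1) Let $A$ be admissible, and let $U$ be a union of sets $\mathit{Anc}(a)$. An attacker of a member of $A\cap U$ lies in $U$. It contains some $s\in A^+$, and all attackers of $s$ lie in $U$ too. Hence $A\cap U$ is admissible. Given a finite subset of $A$, let $U$ be the union of the sets $\mathit{Anc}(a)$ for its members.

(2) (*Only-if part*) Let $A$ be maximal among the finitely many $G_C$-invariant admissible sets. Suppose that $A\subsetneq A'$ with $A'$ admissible. Choose $a\in A'\setminus A$ such that $U=\mathit{Anc}(a)$ has least size, and put $J=(A'\setminus A)\cap U$. By minimality, $\mathit{Anc}(b)=U$ for all $b\in J$.

The set $A_1=A\cup J=A\cup(A'\cap U)$ is a union of two admissible subsets of $A'$, so it is admissible. Put $A^*=\bigcup_{g\in G_C}gA_1$.

We claim that $A^*\cap U\subseteq A_1$. Suppose that $gb\in U$ with $b\in J$. Then $gU=\mathit{Anc}(gb)\subseteq U$, so $gU=U$. Thus $g$ permutes the finitely many entries of members of $U$. By local rigidity it fixes them, and $gb=b\in A_1$.

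Since each $gA_1$ is admissible, every attacker of a member of $A^*$ meets $(A^*)^+$. Suppose now that some $b\in A^*$ has an attacker $T\subseteq A^*$.

- If $b\in A$, then some $s\in T$ belongs to $A^+$. But $s$ lies in an admissible set $gA_1\supseteq A$, a contradiction.
- Otherwise, after applying an automorphism, we may assume $b\in J$. Then $T\subseteq A^*\cap U\subseteq A_1$, contradicting the admissibility of $A_1$.

So $A^*$ is invariant, admissible and larger than $A$, which is impossible. Hence $A$ is preferred, and it is $C$-definable.

(*If part*) Suppose that $g\in G$ permutes an $n$-element set $B$ non-trivially. Take an $n$-ary assumption $a$ with contrary $ca$. For each non-identity permutation $\pi$ of the $n$ positions, take the rule
$$ca(\mathsf X)\leftarrow\bigwedge_{i<j}X_i\ne X_j,\ a(\pi\mathsf X).$$
The listings of each $n$-element set attack one another, and there are no other attacks. A preferred set therefore contains $a(\mathsf b)$ for exactly one listing $\mathsf b$ of $B$. Since $g\mathsf b$ is a different listing of $B$, no preferred set is $G$-invariant. ∎

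### Proof of Theorem 3

Let $\Lambda$ be a ladder. Let $M$ be a deterministic counter machine [16] with $r$ counters, initial state $q_0$ and final states $\mathit{yes}$ and $\mathit{no}$. It receives its input in the first counter, and the other counters start at zero.

We add to $\Lambda$ new predicates $R$, $Z$, $L$, and $P_q$ for each state $q$. In $P_q(X,W,\mathsf U)$, the variable $X$ is an origin, $W$ marks the input, and $\mathsf U=(U_1,\dots,U_r)$ marks the counters. We write clauses as implications. The tuple $\mathsf U[i{:=}V]$ is $\mathsf U$ with its $i$-th entry replaced by $V$.

(M1) $R(X,X)$, and $R(X,U)\wedge S(U,V)\to R(X,V)$.

(M2) $R(X,W)\to P_{q_0}(X,W,W,X,\dots,X)$.

(M3) If $q$ increments counter $i$ and goes to $q'$:
$$P_q(X,W,\mathsf U)\wedge S(U_i,V)\to P_{q'}(X,W,\mathsf U[i{:=}V]).$$

(M4) If $q$ goes to $q'$ when counter $i$ is zero, and otherwise decrements it and goes to $q''$:
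$$P_q(X,W,\mathsf U)\wedge U_i=X\to P_{q'}(X,W,\mathsf U),$$
$$P_q(X,W,\mathsf U)\wedge R(X,V)\wedge S(V,U_i)\to P_{q''}(X,W,\mathsf U[i{:=}V]).$$

(M5) $P_{\mathit{yes}}(X,W,\mathsf U)\to Z(X,W)$, and $P_{\mathit{no}}(X,W,\mathsf U)\to\neg Z(X,W)$.

(M6) $L(X,X,X',X')$, and
$$L(X,W,X',W')\wedge S(W,V)\wedge S(W',V')\to L(X,V,X',V'),$$
$$L(X,W,X',W')\wedge Z(X,W)\to Z(X',W').$$

Call the resulting clause system $\Lambda_M$.

*Step (1): $\Lambda_M$ has a solution.* By propositional compactness, it suffices to satisfy its instances over each finite set $B$. Take a solution of $\Lambda$ on $B$ and a function $h$ as in (L1). Put $d(x,u)=h(u)-h(x)$, and interpret:

- $R(x,u)$ as $d(x,u)\ge0$;
- $L(x,w,x',w')$ as $d(x,w)=d(x',w')$;
- $Z(x,w)$ as "$d(x,w)\ge 0$ and $M$ accepts $d(x,w)$";
- $P_q(x,w,\mathsf u)$ as "$d(x,w)\ge0$, and the run on input $d(x,w)$ reaches state $q$ with counter values $d(x,u_1),\dots,d(x,u_r)$".

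Clauses (M1)–(M3) and (M6) hold because an $S$-step increases $h$ by one. In (M4), the condition $u_i=x$ implies that counter $i$ is zero. The conditions $R(x,v)$ and $S(v,u_i)$ imply that it equals $d(x,v)+1>0$. Clause (M5) holds because $M$ is deterministic.

If $M$ does not accept $0$, these interpretations also satisfy the clause $\neg Z(X,X)$.

*Step (2): every solution records the answers of $M$.* Fix a solution. By (M6), the truth value of $Z(x_0,x_n)$ is the same for all $S$-walks $x_0,\dots,x_n$ of length $n$. Such walks exist by (L2). Let $Y$ be the set of those $n$ for which the value is true.

Suppose that $M$ halts on $n$. Take an $S$-walk $x_0,\dots,x_N$, where $N$ bounds all counter values in the run. By (M1), $R(x_0,x_j)$ holds for all $j\le N$. By induction along the run, using (M2)–(M4), we get
$$P_q(x_0,x_n,x_{c_1},\dots,x_{c_r})$$
for every configuration $(q,c_1,\dots,c_r)$ that is reached. By (M5), $n\in Y$ if $M$ accepts $n$, and $n\notin Y$ if $M$ rejects $n$.

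Moreover, $Y$ is computable from the solution: search for a walk of length $n$ and read off $Z$.

*Point (1).* By Steps (1) and (2), the system $\Lambda_M\cup\{\neg Z(X,X)\}$ has a solution iff $M$ does not accept $0$. Now apply Proposition 2.

*Point (2).* Choose $M$ so that its accepted inputs and its rejected inputs are computably inseparable, and put $F_0=F_{\Lambda_M}$. It has a stable set by Step (1). By Step (2), every stable set computes a separating set, and so is not computable. A set definable in a decidable expansion would be computable.

*Point (3).* Suppose that the problem were decidable. Enumerate the ground assumptions. Put each in turn into $I$ or $O$, so that $(I,O)$ remains respected by some stable set. The union of the sets $I$ is computable, and it is stable by Lemma 1. This contradicts Point (2). ∎

### Proof of Theorem 4

The graph is an instance of Hrushovski's construction [12, 10]. We give the details, since we need effectiveness and the presence of grids.

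For finite vertex sets $A\subseteq B$, write $A\le B$ if $\delta(A)<\delta(Y)$ whenever $A\subsetneq Y\subseteq B$. In a member of $\mathcal K$, every non-empty set has $\delta\ge2$. So $\emptyset\le B$ for all $B\in\mathcal K$. Counting edges gives
$$\delta(X\cup Y)+\delta(X\cap Y)\le\delta(X)+\delta(Y).$$

**Lemma 3.** (a) If $A\le B$ and $X\subseteq B$, then $A\cap X\le X$.

(b) If $A\le B$ and $B\le B'$, then $A\le B'$.

(c) Let $B_1,B_2\in\mathcal K$ intersect in a common induced subgraph $A$, with $A\le B_1$ and $A\le B_2$. Let $P$ be their union, with no further edges. Then $P\in\mathcal K$, $B_1\le P$ and $B_2\le P$.

*Proof.* (a) If $A\cap X\subsetneq Y\subseteq X$, then $A\cap Y=A\cap X$, and
$$\delta(Y)-\delta(A\cap X)\ge\delta(A\cup Y)-\delta(A)>0.$$

(b) If $A\subsetneq Y\subseteq B'$, then $\delta(A)\le\delta(Y\cap B)\le\delta(Y)$, using (a). At least one of the two inequalities is strict.

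(c) For $Y\subseteq P$, put $Y_i=Y\cap B_i$. Then $\delta(Y)=\delta(Y_1)+\delta(Y_2)-\delta(Y\cap A)$. By (a), if $Y\not\subseteq B_1$ then $\delta(Y)\ge\delta(Y_1)+1$, and symmetrically for $B_2$. This gives $B_1\le P$ and $B_2\le P$.

If a non-empty $Y$ lies in $B_1$ or in $B_2$, it satisfies Definition 8. Otherwise assume $|Y_1|\ge|Y_2|$. Then
$$2^{\delta(Y)}\ge2\cdot2^{\delta(Y_1)}\ge8|Y_1|\ge4|Y|.\qquad∎$$

*Step (1): construction.* We build a computable chain $\emptyset=H_0\le H_1\le\cdots$ in $\mathcal K$. A *task* is a set $A\le H_i$ together with an extension $A\le B\in\mathcal K$. We schedule the tasks so that each is handled at some stage $j\ge i$. At that stage $A\le H_j$ by (b). We form $H_{j+1}$ by attaching a fresh copy of $B$ to $H_j$ over $A$, as in (c).

Let $\mathbb H$ be the union, with vertices numbered in order of creation. Its finite induced subgraphs belong to $\mathcal K$.

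Call a finite set $A$ *closed* if $A\le Y$ for every finite $Y\supseteq A$. By (a) and (b), this is equivalent to $A\le H_i$ for any one $H_i$ that includes $A$. So closedness is decidable, and automorphisms preserve it. By construction, if $A$ is closed and $A\le B\in\mathcal K$, then $B$ embeds over $A$ with closed image. Taking $A=\emptyset$ shows that every member of $\mathcal K$ occurs as a closed set.

*Step (2): ω-categoricity.* Let $f$ be an isomorphism between closed sets $A$ and $A'$, and let $x$ be a vertex. Choose $H_i\supseteq A\cup\{x\}$. By Step (1), $f$ extends to an isomorphism from $H_i$ onto a closed set. The same holds for $f^{-1}$. By back and forth, $f$ extends to an automorphism.

By (a) and (b), an intersection of closed sets is closed. So each finite set $X$ has a least closed superset $\mathrm{cl}(X)$. It can be computed inside any $H_i\supseteq X$.

Among the sets $Y$ with $X\subseteq Y\subseteq H_i$, take those with least $\delta$, and choose a maximal one. This $Y$ is closed, and $\delta(Y)\le\delta(X)\le2|X|$. Definition 8 gives $|\mathrm{cl}(X)|\le|Y|\le4^{|X|}$.

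Two tuples therefore lie in the same orbit iff the map between them extends to an isomorphism of their closures. By the size bound, there are finitely many orbits on each $D^n$.

*Step (3): effectiveness.* The orbit test in Step (2) is decidable. For each member of $\mathcal K$ with at most $4^n$ vertices, find a closed copy in $\mathbb H$. The $n$-tuples from these copies represent all orbits on $D^n$. So we can compute a list of representatives, and the number of orbits.

Truth of formulas is now decidable by recursion on the formula. Indeed, $\exists y\,\varphi(\mathsf a,y)$ holds iff $\varphi(\mathsf a',b')$ holds for some representative $(\mathsf a',b')$ with $\mathsf a'$ in the orbit of $\mathsf a$.

*Step (4): condition (L1).* Let $B$ be finite. Each non-empty $A\subseteq B$ has $\delta(A)\ge2$, that is, $e(A)\le2(|A|-1)$. By the theorem of Nash-Williams [17], a finite graph with this property is the union of two forests. Choose a root in each tree of each forest.

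Let $S(x,y)$ mean that $y$ is the parent of $x$ in the first forest. Define $S'$ in the same way from the second forest. All clause instances over $B$ hold. Let $h(x)$ be minus the depth of $x$ in the first forest. Then $h(y)=h(x)+1$ whenever $S(x,y)$.

*Step (5): condition (L2).* First we show that every square grid belongs to $\mathcal K$. Suppose that a non-empty vertex set $A$ meets $r$ rows and $c$ columns. It contains at most $|A|-r$ horizontal edges and at most $|A|-c$ vertical edges. Thus $\delta(A)\ge r+c$, and
$$4|A|\le(2r)(2c)\le2^{r+c}\le2^{\delta(A)}.$$
So $\mathbb H$ contains an $n\times n$ grid for every $n$.

Fix a solution of the three clauses, and suppose that it has no $S$-walk of length $m$. Both $S$ and $S'$ are partial functions. Each of the $2n^2-2n$ edges of the grid is an $S$-step or an $S'$-step in one of its two directions. At most $n^2$ of them are $S'$-steps. Hence at least $n^2-2n$ grid vertices have an $S$-successor among their grid neighbours.

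Call the other grid vertices *terminal*. There are at most $2n$ of them. Following $S$ from any grid vertex, we reach a terminal vertex in fewer than $m$ steps, each along a grid edge. Consequently
$$n^2\le2n(2m+1)^2,$$
which is false for large $n$. This proves (L2). ∎

### Proof of Corollary 2

*First case.* The domain $\mathbb Q_\Gamma$ is a reduct of $(\mathbb Q,<,\rho)$, where $\rho(x)=c-x$. This structure is definable in linear rational arithmetic, so it is decidable. Its automorphisms are the extensions, commuting with $\rho$, of the order automorphisms of the interval $(c/2,\infty)$. The orbit of a tuple is determined by the order type of its entries and their images under $\rho$. So the structure is ω-categorical and effective.

Within a fixed orbit, a tuple is determined by the set of values $\max(x_i,\rho x_i)$ other than $c/2$. This is a subset of $(c/2,\infty)$ of fixed size, and every subset of that size arises. Ramsey's theorem gives an infinite set on which the induced colouring of these subsets is constant. An automorphism moves the corresponding values of any finite $B$ into that set. Hence the structure is Ramsey, and Corollary 1 applies.

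*Second case.* For each member of $\Gamma$, the associated linear equation is definable in $\mathbb Q_\Gamma$. This is immediate for $=$ and $\ne$. For an inequality, the equation describes the endpoint of a half-line in $X_1$. We find a definable affine bijection $f$ of $\mathbb Q$ that is neither the identity nor a reflection.

- If an equation has at least three variables, fix all but two of them in two ways. We obtain distinct affine bijections $f_1,f_2$ with the same slope. Then $f=f_1^{-1}f_2$ is a non-trivial translation.
- Otherwise every equation is the graph of an affine bijection. By hypothesis, either one of these is neither the identity nor a reflection, or two of them are distinct reflections. In the latter case their composition is a non-trivial translation.

Thus $f$ is a non-trivial translation or has slope different from $\pm1$. It has at most one fixed point, and all its other orbits are infinite. The clause
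$$Y=f(X)\wedge Y\ne X\to S(X,Y)$$
is a ladder. Condition (L2) is clear. For (L1), interpret $S$ by the constraint on the left, and let $h$ number each infinite orbit consecutively by the integers. ∎
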